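# Tight Regret Bounds for Follow the Regularized Leader with Decaying Proximal

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Regularized Leader with Decaying Proximal (FTRL-DP) responds to concept drift by weakening the pull of old solutions. Huynh, Ng and Ariyapala proposed it with exponential decay and stated a regret bound of $O(T/\ln T)$. We determine how far such a bound can be improved. For convex Lipschitz losses on a Euclidean ball, without an $L_1$ penalty, we find the worst-case regret of **every** nonincreasing weighting of past solutions by age, up to absolute constants. If the weighting is fixed before the horizon is known, the best guarantee valid for all large $T$ is

$$T^{\frac34-\frac{1+o(1)}{16(\log_2\ln T)^2}}.$$

If the horizon is known and there is no $L_2$ penalty, the best regret is $\Theta(\sqrt{T\ln T})$. We also study the original unprojected algorithm with logistic loss, no $L_1$ or $L_2$ penalty, and a fixed proximal coefficient. The stated $O(T/\ln T)$ bound is false, and every rule for adapting the decaying rate has linear worst-case regret.

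*Keywords:* Concept Drift, Decaying Proximal, Lower Bound, Online Learning, Follow the Regularized Leader

## 1. Introduction

Predictors for clicks, malware and fraud learn from streams whose statistics change. A widely used learner for such streams is FTRL-Proximal (McMahan et al., 2013), which ties each new solution to the earlier ones by quadratic penalties. Since old solutions may describe an obsolete concept, Tan et al. (2016) let these penalties decay. Huynh et al. (2018) developed the idea into FTRL-DP, in which a penalty loses a factor $\gamma$ in every round. They stated that $\gamma=1-\ln T/(2T)$ gives regret $O(T/\ln T)$. Their algorithm FTRL-ADP combines this rate with a drift detector.

This leaves two questions. The first concerns the shape of the decay. The stated bound is far above the minimax rate $\sqrt T$, and a sliding window or a power law might do better. The second concerns adaptation: a better detector might yield a better guarantee.

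We answer both questions.

- For the update constrained to a Euclidean ball, without an $L_1$ penalty, we give matching upper and lower regret bounds for every nonincreasing weighting by age (Section 4.1).
- In that setting, we optimize over all weightings. For an unknown horizon, the best exponent is $3/4$, and we find its second-order term (Section 4.2). For a known horizon and no $L_2$ penalty, the best order is $\sqrt{T\ln T}$ (Section 4.3).
- For the unprojected logistic algorithm without $L_1$ or $L_2$ penalties, we show that no rule for the decaying rate gives sublinear regret when the proximal coefficient is fixed (Section 4.4). We also give a counterexample to Theorem 2 of Huynh et al. that satisfies all its hypotheses (Section 5.2).

The rate $1-\ln T/(2T)$ still has a special role. With a proximal coefficient of $\sqrt{\ln T/T}$ in place of 1, it attains the optimal order $\sqrt{T\ln T}$. Exponential decay of any faster order cannot do so.

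Section 2 discusses earlier work and Section 3 defines the algorithms. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. Related Work

Two lines of research are relevant: the regret analysis of FTRL, and the study of learners that forget.

### 2.1. Online Learning

The minimax regret for Lipschitz convex losses on a ball is $\Theta(\sqrt T)$ (Zinkevich, 2003; Abernethy et al., 2008). FTRL-Proximal attains it at every horizon by giving the solution of round $s$ the permanent weight $\sqrt s-\sqrt{s-1}$ (McMahan, 2017). That analysis assumes that a penalty is never reduced.

More general analyses allow regularizers to decrease (Orabona, 2019; Joulani et al., 2020). Our starting point, Equation A.2, is a special case of the FTRL regret equality in Orabona (2019, Chapter 7), a close relative of McMahan's Strong FTRL Lemma. It leaves a residual involving distances between iterates. Bounding these distances by the diameter gives a linear bound for every fixed weighting that decays. Our contribution is to determine their true worst-case effect.

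Tight bounds for all parameter values are known for gradient descent with a constant step (Streeter & McMahan, 2010; Meunier & Hendrickx, 2026). We know of no earlier result of this kind for decaying proximal terms.

### 2.2. Concept Drift Adaptation

FTRL-ADP resets its decaying rate using the detector of Gama et al. (2004). Other variants of FTRL discount past losses (Zhang et al., 2024) or prune the gradient sum (Mhaisen & Iosifidis, 2025). Jacobsen & Cutkosky (2022) prove lower bounds for FTRL-type methods against moving comparators. Our lower bounds already hold against a fixed comparator.

The closest limitation result is due to Schneider & Vodrahalli (2024). They show that learners which remember only the last $M$ losses have optimal average regret of order $M^{-1/2}$. This does not apply to FTRL-DP, which retains the entire gradient sum. Theorem 3 shows that forgetting only the proximal centres nevertheless has a similar cost.

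## 3. Problem Setting

In round $t$, the learner plays $w_t$, receives a convex loss $l_t$, and observes a subgradient $g_t$ at $w_t$. Its regret against $w^*$ is $\sum_{t\le T}(l_t(w_t)-l_t(w^*))$. We write $g_{1:t}=g_1+\dots+g_t$. Norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. As in the regret theorem of Huynh et al., there is no $L_1$ penalty.

**Weighting by age.** A *profile* is a sequence $k_1\ge k_2\ge\dots\ge0$ with $k_1>0$. Given a profile and $\lambda_2\ge0$, set $w_1=0$ and

$$w_{t+1}=\operatorname*{argmin}_{\|w\|\le1}F_t(w),\qquad F_t(w)=g_{1:t}^\top w+\frac{\lambda_2}{2}\|w\|^2+\frac12\sum_{j=1}^t k_j\|w-w_{t+1-j}\|^2. \tag{1}$$

FTRL-DP has $k_j=\lambda_p\gamma^{j-1}$, where $\lambda_p>0$ is the proximal coefficient. The constraint enforces the boundedness that Huynh et al. assume.

Let $\mathcal R_T$ be the supremum of the regret of Equation 1 over all losses with $\|g_t\|\le1$ and all $\|w^*\|\le1$. For radius $R$ and gradient bound $G$, multiply $k_j$ and $\lambda_2$ by $R/G$, and multiply the resulting regret by $RG$.

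**Adaptive decaying rate.** The recursive algorithm of Huynh et al. has no projection. With $\lambda_2=0$, it starts from $w_1=h_0=0$ and computes

$$r_t=\gamma_t r_{t-1}+1,\qquad h_t=\gamma_t h_{t-1}+w_t,\qquad w_{t+1}=\frac{h_t-g_{1:t}/\lambda_p}{r_t}. \tag{2}$$

We allow $r_0=0$, as in their closed form, or $r_0=1$, as in their pseudocode. Here $l_t$ is the logistic loss of an example $(x_t,y_t)$ with $y_t\in\{0,1\}$. A *rule* chooses $\gamma_t\in[0,1]$ from everything observed so far, including the current example. FTRL-ADP uses one such rule.

## 4. Methodology

### 4.1. Regret of a Decaying Profile

For integers $m\ge1$, define

$$D_t(m)=\lambda_2+\sum_{m<j\le t}k_j,\qquad B(m)=\frac1{m^2}\sum_{j=1}^m jk_j,$$

and let

$$\tau_t=\min\{m\ge1:D_t(m)\le m\},\qquad \rho_t=\min\Big\{1,\ \frac1{\tau_t}+B(\tau_t)\Big\}.$$

Thus $\tau_t$ is the first age that is at least the total weight of all older penalties.

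**Theorem 1.** *For every profile, every $\lambda_2\ge0$, every dimension and every $T\ge1$,*

$$\mathcal R_T\asymp U_T:=\min\{\tau_T,T\}+\sum_{t=1}^T\rho_t .$$

*The lower bound holds with one-dimensional linear losses fixed in advance.*

Appendix A contains the proof. Informally, $\tau_t$ is the time that bounded gradients need to move the solution across the ball. The terms $\tau_T$ and $1/\tau_t$ are the usual costs of gradient descent with step $1/\tau_t$. The term $B(\tau_t)$ is the cost of forgetting. Each unit of discarded weight costs half the squared distance from its centre to the current solution, so an adversary gains by keeping the solution in motion.

### 4.2. Unknown Horizon

A profile that decays quickly leaves too little total weight for stability. A profile that decays slowly discards weight from distant solutions. The next theorem finds the best compromise. Write $\nu(x)=\log_2\ln x$.

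**Theorem 2.**

*(a) Fix any profile and any $\lambda_2\ge0$. For every $c>1/16$, there are infinitely many $T$ with*

$$\mathcal R_T>T^{3/4-c/\nu(T)^2}.$$

*(b) Let $\lambda_2=0$, let $k_j=j^{-1/2-1/(4\nu(j))}$ for $j\ge8$, and let $k_j=k_8$ for $j<8$. As $T\to\infty$,*

$$\mathcal R_T=T^{3/4-(1/16+o(1))/\nu(T)^2}.$$

Appendix B contains the proof. Part (a) assumes no regularity beyond monotonicity. The profile in part (b) improves on the best power law, $j^{-1/2}$, by more than any power of $\ln T$.

### 4.3. Known Horizon

We now allow the profile to depend on $T$. We take $\lambda_2=0$, because otherwise one could set $\lambda_2=\sqrt T$ and make the proximal terms negligible.

**Theorem 3.** *Let $\lambda_2=0$ and $T\ge2$.*

*(a) Every profile has $\mathcal R_T\gtrsim\sqrt{T\ln T}$.*

*(b) For $k_j=\lambda_p\gamma^{j-1}$ with $\lambda_p>0$ and $0\le\gamma\le1$,*

$$\mathcal R_T\asymp\min\Big\{T,\ \lambda_pT+\frac{\ln(1+\lambda_pT)+(1-\gamma)T}{\lambda_p}\Big\}.$$

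*Consequently,*

$$\inf_{\lambda_p>0}\mathcal R_T\asymp\sqrt{T\ln T}+T\sqrt{1-\gamma}.$$

Appendix C contains the proof. Tuned exponential decay is therefore optimal among all profiles, up to a constant, exactly when $1-\gamma=O(\ln T/T)$.

### 4.4. Adaptive Decaying Rate

A rate chosen from the data is not covered by Theorem 1. The following result treats all such choices at once.

**Theorem 4.** *Fix $\lambda_p>0$ and any rule in Equation 2. For every $T$, an adversary can choose examples with $x_t\in\mathbb R^2$ and $\|x_t\|\le1$ such that*

$$\sum_{t=1}^T\big(l_t(w_t)-l_t(0)\big)\ge\frac{\kappa\,(T-8)}{1080},\qquad \kappa=\min\Big\{\frac1{432},\frac1{9\lambda_p}\Big\}.$$

*If the rule is deterministic, the examples can be fixed in advance.*

Appendix D contains the proof. The comparator $w^*=0$ always predicts probability $1/2$. Thus, whichever detector is used, the learner can be made to lose a constant more per round than this trivial predictor.

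## 5. Examples

### 5.1. Common Profiles

For a fixed profile, $\tau_t$ has the order of $\lambda_2+\sum_{j\le t}k_j$ by Equation A.1. Also, $B(m)\to0$ if and only if $k_m\to0$. Theorem 1 therefore shows that

$$\mathcal R_T=o(T)\quad\Longleftrightarrow\quad k_j\to0\ \text{ and }\ \sum_jk_j=\infty .$$

Table 1 evaluates the formula for common choices.

| Profile | $\tau_t$ | $\rho_t$ | $\mathcal R_T$ |
|---|---|---|---|
| Exponential with $\gamma<1$, or sliding window | $1$ | $1$ | $T$ |
| $1/j$ | $\ln t$ | $1/\ln t$ | $T/\ln T$ |
| $j^{-a}$ with $0<a<1$ | $t^{1-a}$ | $t^{-a(1-a)}$ | $T^{1-a(1-a)}$ |
| Constant | $t$ | $1$ | $T$ |

Table 1: Orders of growth for fixed profiles. Constants may depend on the profile and on $\lambda_2$.

### 5.2. A Periodic Logistic Stream

Theorem 2 of Huynh et al. assumes $\lambda_p=1$, no other penalties, and bounded iterates and gradients. The next example meets these assumptions without projection.

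**Theorem 5.** *Run Equation 2 with $\lambda_p=1$ and a constant rate $\gamma\in[0,1)$. Let $N=\lceil1/(1-\gamma)\rceil$. For every $T$, there is a one-dimensional logistic stream with $|x_t|,|g_t|,|w_t|\le1$ and*

$$\sum_{t=1}^T\big(l_t(w_t)-l_t(0)\big)\ge\frac{T-5N}{1536}.$$

Appendix E contains the proof.

### 5.3. Discussion

For $\gamma=1-\ln T/(2T)$ we have $N=o(T)$, so Theorem 5 contradicts the stated $O(T/\ln T)$ bound. The published proof applies McMahan's theorem with weights $\gamma^{T-s}$, which stay fixed during the run. The algorithm uses $\gamma^{t-s}$ in round $t$. The proof thus bounds the regret of a different algorithm, one that never discards weight.

Our results concern worst-case regret. They do not contradict the experiments of Huynh et al.

## 6. Conclusion and Future Work

We have characterized the regret of every nonincreasing weighting by age on a Euclidean ball. Weighting by age alone raises the best horizon-free exponent from $1/2$ to $3/4$. With a known horizon and no $L_2$ penalty, it costs a factor $\sqrt{\ln T}$. In the unprojected, unpenalized logistic algorithm, adapting the decaying rate cannot compensate for a fixed proximal coefficient.

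Two extensions remain open. One is an equally sharp formula for regret against moving comparators. The other is a characterization for weights that depend on both age and observed gradients, as in Tan et al. (2016).

## Appendix A. Proof of Theorem 1

PROOF. Write

$$S_t=\lambda_2+\sum_{j\le t}k_j,\qquad d_j=k_j-k_{j+1},\qquad \Delta_t=w_{t+1}-w_t,\qquad v_t=\|\Delta_t\|.$$

The number $B(m)$ is $(m+1)/(2m)$ times the average of $k_1,\dots,k_m$ with weights $1,\dots,m$. Both factors are nonincreasing in $m$. Since $\tau_t$ is nondecreasing, $\rho_t$ is nonincreasing. The definitions also give

$$\frac{k_m}2\le B(m)\le k_1,\qquad \frac{S_t}{1+k_1}\le\tau_t\le\lceil S_t\rceil. \tag{A.1}$$

Define the nonnegative quantities

$$\delta_t=F_t(w_t)-F_t(w_{t+1}),\qquad \varphi_t=\frac12\sum_{j<t}d_j\|w_t-w_{t-j}\|^2,\qquad \Gamma_t=F_t(w_{t+1})+\|g_{1:t}\|.$$

By Lemma 6,

$$\sum_{t\le T}g_t^\top w_t+\|g_{1:T}\|=\Gamma_T+\sum_{t\le T}(\delta_t+\varphi_t). \tag{A.2}$$

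For linear losses, the left side is the regret against the best comparator. For convex losses, it is an upper bound on the regret. It never exceeds $2T$.

**Upper bound.** Let $n_0$ be the least $n\ge\tau_T$ with $\rho_n<1$, or $\infty$ if there is none. Either $n_0=\tau_T$, or $\rho_t=1$ for all $t<n_0$. In both cases $\min\{n_0,T\}\le U_T$. If $T\le3n_0$, it follows that $\mathcal R_T\le2T\le6U_T$.

Suppose that $T>3n_0$. Equation A.2 at horizon $3n_0$ gives $\sum_{t\le3n_0}(\delta_t+\varphi_t)\le6n_0$. Apply Lemma 7 with $N=\min\{6n,T\}$ for each $n=2^in_0$ such that $i\ge0$ and $3n<T$. This covers the remaining rounds, and the last application bounds $\Gamma_T$. Since $n\rho_n\le2\sum_{n/2<t\le n}\rho_t$ and these intervals are disjoint, $\mathcal R_T\lesssim U_T$.

**Lower bound.** We use linear losses along one axis, so the iterates remain in $[-1,1]$. All terms on the right of Equation A.2 are nonnegative, so it suffices to make some of them large.

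Let $\ell=\min\{m:B(m)\le1\}$, possibly infinite, and let $L_t=\max\{\tau_t,\ell\}$. Let $t^*$ be the number of rounds $t\le T$ with $S_t<1$. These are the first $t^*$ rounds.

*Step 1: $\mathcal R_T\ge t^*/32$.* We have $F_t'(w)=g_{1:t}+S_t(w-c_t)$, where $c_t\in[-1,1]$ does not depend on $g_t$. For $t\le t^*$, let $\sigma\in\{\pm1\}$ be the sign of $w_t$ if $|w_t|>3/4$, and the sign of $w_t-c_t$ otherwise. Break ties arbitrarily. Choose $g_t$ so that $g_{1:t}=\sigma/2$.

Then $|g_t|\le1$ and $\sigma F_t'(w_t)\ge1/4$. Comparing with the feasible point $w_t-\sigma/4$ gives $\delta_t\ge1/16-S_t/32\ge1/32$. Use zero gradients after round $t^*$.

*Step 2: $\mathcal R_T\gtrsim\min\{L_T,T\}$.* A single unit gradient in round 1 shows that $\mathcal R_T\ge1$. We may therefore assume that $L=\lfloor\min\{L_T,T\}/2\rfloor\ge1$. Since $L<\tau_T$ or $L<\ell$,

$$q:=D_T(L)/L+B(L)>1.$$

Set $\alpha=1/(10q)$ and $b=T+1-L>L$. Use Lemma 8 to produce the path $w_t=\alpha((t-b)_+/L)^2$ for $t\le T+1$. The gradients vanish before round $b$. The path satisfies $|\Delta_t|\le2\alpha/L$ and $|\Delta_t-\Delta_{t-j}|\le2\alpha j/L^2$. Hence $|g_t|\le10\alpha q=1$ from round $b$ on.

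We have $w_{T+1}=\alpha$ and $w_{T+1}-w_{T+1-j}\ge\alpha\min\{1,j/L\}$. Thus $F_T'(w_{T+1})=0$ implies $|g_{1:T}|\ge\alpha Lq=L/10$. It follows that $\Gamma_T\ge(1-\alpha)|g_{1:T}|\ge9L/100$.

*Step 3: $\sum_{t\le T}\rho_t\lesssim\mathcal R_T+\min\{L_T,T\}+t^*$.* Let $s_1=\max\{L_T,t^*+1\}$. The claim is immediate if $s_1>T$, so assume otherwise.

Starting at $s_1$, form consecutive segments of rounds. A segment starting at $s$ has length $3L$, where $L=L_s$. Stop when the next segment would pass round $T$. At most $s_1+3L_T$ rounds are uncovered. In each segment, put $b=s+L$ and prescribe a bump

$$w_{b+i}=\pm\alpha\beta_i,\qquad \beta_i=\sin^2\frac{\pi i}{2L},\qquad 0\le i\le2L,\qquad \alpha=\frac1{27}.$$

Each bump has its own independent uniform sign, and the path is zero elsewhere. Lemma 8 supplies the gradients.

We first check that $|g_t|\le1$. The gradients vanish before the first bump. For a later round $t$, take $s,L,b$ from the latest bump with $b\le t$. On $[t-L,t+1]$, the path is sampled from a function whose derivative is bounded by $2\alpha/L$ and is $5\alpha/L^2$-Lipschitz. Also $B(L)\le1$ and $k_L\le2$. If $\Delta_t\ne0$, then $t<s+3L$, and since $s\ge L$,

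$$D_t(L)\le D_s(L)+3Lk_L\le7L.$$

Lemma 8 now gives $|g_t|\le14\alpha+5\alpha+8\alpha=1$.

Next we bound the contribution of one segment. Its bump travels distance $2\alpha$ in $2L$ rounds. Lemma 6 and Cauchy–Schwarz give $\sum\delta_t\ge\alpha^2S_s/L$ over the segment.

Fix a lag $j\le b$ and put $\beta_i=0$ for $i<0$. Earlier bumps have mean zero and are independent of the current sign. Hence

$$\mathbb E\sum_{i=1}^L(w_{b+i}-w_{b+i-j})^2\ge\frac{\alpha^2}L\Big(\sum_{i=1}^L(\beta_i-\beta_{i-j})\Big)^2\ge\frac{\alpha^2\min\{j,L\}^2}{4L}.$$

For the last inequality, the inner sum consists of the largest $\min\{j,L\}$ numbers among $\beta_1,\dots,\beta_L$, and these $L$ numbers have mean at least $1/2$. Summing over lags gives, over the segment,

$$\mathbb E\sum\varphi_t\ge\frac{\alpha^2}{8L}\sum_{j\le b}d_j\min\{j,L\}^2=\frac{\alpha^2}{8L}\sum_{i\le L}(2i-1)(k_i-k_{b+1})\ge\frac{\alpha^2}8\big(LB(L)-Lk_{b+1}\big).$$

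We claim that $S_s/L+LB(L)\ge L\rho_s/4$. If $L=\tau_s$, then $S_s\ge1$ and Equation A.1 give $S_s/L\ge1/2$, which suffices. Otherwise $L=\ell\ge2$, and $B(L)\ge B(L-1)/4>1/4$.

By monotonicity, $3L\rho_s$ is at least the sum of $\rho_t$ over the segment. Moreover, $Lk_{b+1}\le\sum_{s<j\le b}k_j$, so these terms total at most $D_T(L_T)\le L_T$ over all segments. Some choice of signs therefore gives

$$\mathcal R_T\ge\frac{\alpha^2}8\Big[\frac1{12}\Big(\sum_{t\le T}\rho_t-s_1-3L_T\Big)-L_T\Big].$$

This proves Step 3. The three steps together yield $\mathcal R_T\gtrsim U_T$. ∎

**Lemma 6.** *Equation A.2 holds. In addition,*

$$\frac{S_t}2v_t^2\le\delta_t\le v_t+\varphi_t,\qquad S_tv_t\le1+\sum_{j<t}d_j\|w_t-w_{t-j}\|.$$

*Proof.* With $F_0(w)=\lambda_2\|w\|^2/2$, we have

$$F_t(w)-F_{t-1}(w)=g_t^\top w+\frac{k_1}2\|w-w_t\|^2-\frac12\sum_{j<t}d_j\|w-w_{t-j}\|^2. \tag{A.3}$$

At $w=w_t$, this reads $g_t^\top w_t=\varphi_t+\delta_t+F_t(w_{t+1})-F_{t-1}(w_t)$. Summation gives Equation A.2.

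Strong convexity and the optimality of $w_{t+1}$ give $\delta_t\ge S_tv_t^2/2$. The optimality of $w_t$ gives $\nabla F_{t-1}(w_t)^\top\Delta_t\ge0$. Differentiating Equation A.3, we obtain

$$\delta_t=-\nabla F_t(w_t)^\top\Delta_t-\frac{S_t}2v_t^2\le\Big(1+\sum_{j<t}d_j\|w_t-w_{t-j}\|\Big)v_t-\frac{S_t}2v_t^2 .$$

Comparing the two bounds on $\delta_t$ proves the bound on $S_tv_t$. Applying $xv_t\le(x^2+v_t^2)/2$ to each summand and using $\sum_jd_j\le S_t$ proves $\delta_t\le v_t+\varphi_t$. ∎

**Lemma 7.** *If $n\ge\tau_n$, $\rho_n<1$ and $3n<N\le6n$, then*

$$\sum_{3n<t\le N}(\delta_t+\varphi_t)\lesssim n\rho_n,\qquad \Gamma_N\lesssim\tau_n+n\rho_n .$$

*Proof.* Put $m=\tau_n$ and $\rho=\rho_n=1/m+B(m)$. Then $m\ge2$ and $k_m\le2\rho<2$. Define

$$a_j=(k_j-k_m)_+,\qquad H_t=\lambda_2+\sum_{j\le t}\min\{k_j,k_m\}.$$

Thus $a_j=0$ for $j\ge m$, and $S_t=H_t+\sum_{j\le t}a_j$. For $n\le t\le N$, the definition of $\tau_n$ gives

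$$H_t\ge D_n(m-1)>m-1\ge m/2,\qquad H_t\le\lambda_2+6nk_m\le m+12n\rho .$$

Let $p_t=\sum_{s<t}v_s$ be the distance travelled, so that $\|w_t-w_s\|\le p_t-p_s$ for $s\le t$. Set

$$P_t=\sum_{j\le t}a_j(p_{t+1}-p_{t+1-j}),\qquad E_t=\frac12\sum_{j\le t}a_j(p_{t+1}-p_{t+1-j})^2,$$

with $P_0=E_0=0$. Direct subtraction gives

$$P_t-P_{t-1}=(S_t-H_t)v_t-\sum_{j<\min\{m,t\}}d_j(p_t-p_{t-j}).$$

In the bound on $S_tv_t$ from Lemma 6, the lags $j\ge m$ contribute at most $2k_m<4$. Therefore

$$P_t-P_{t-1}+H_tv_t\le5. \tag{A.4}$$

Next apply $xv_t\ge\frac12x^2-\frac12(x-v_t)^2$ to each term of $P_t$. The lags $j\ge m$ contribute at most $2k_m$ to $\varphi_t$, so

$$P_tv_t\ge E_t-E_{t-1}+\frac12\sum_{j<\min\{m,t\}}d_j(p_t-p_{t-j})^2\ge E_t-E_{t-1}+\varphi_t-2k_m. \tag{A.5}$$

Summing Equation A.4 from round 1 shows that $P_t\le30n$ for $t\le N$, and that

$$V:=\sum_{t=n}^Nv_t\le60n/m\le60n\rho.$$

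For $t>2n$, the quantity $P_t$ involves only steps $v_s$ with $s>n$. Hence

$$\sum_{2n<t\le N}P_t\le V\sum_jja_j\le Vm^2\rho\le60nm\rho .$$

Some $t_0\in(2n,3n]$ therefore has $P_{t_0}\le60m\rho$. For this round, $P_{t_0}^2\le1800nm\rho$ and $E_{t_0}\le P_{t_0}V/2\le1800n\rho$.

Multiply Equation A.4 by $2P_t$ and sum over $t_0<t\le N$. Since $2P_t(P_t-P_{t-1})\ge P_t^2-P_{t-1}^2$,

$$P_N^2+m\sum_{t_0<t\le N}P_tv_t\le P_{t_0}^2+10\sum_{t_0<t\le N}P_t\le2400nm\rho. \tag{A.6}$$

Summing Equation A.5 now gives

$$\sum_{t_0<t\le N}\varphi_t\le2400n\rho+E_{t_0}+8nk_m\lesssim n\rho.$$

The first claim follows from $\delta_t\le v_t+\varphi_t$ and the bound on $V$.

For the second claim, write $F_N(w)=g_{1:N}^\top w+\psi(w)$. All distances are at most 2, so both $\psi(w_{N+1})$ and $\|\nabla\psi(w_{N+1})\|$ are at most $2H_N+P_N$. Optimality gives $g_{1:N}^\top(w_{N+1}-u)\le2\|\nabla\psi(w_{N+1})\|$ for every $u$ in the ball. Hence $\Gamma_N\le6H_N+3P_N$. Finally, Equation A.6 gives $P_N\lesssim\sqrt{mn\rho}\le m+n\rho$. ∎

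**Lemma 8.** *Let $w_1=0,w_2,\dots,w_{T+1}$ be real numbers with $|w_t|\le\alpha\le1$. The gradients*

$$g_t=-S_t\Delta_t+\sum_{j<t}d_j(w_t-w_{t-j})$$

*make Equation 1 follow this path, with $F_t'(w_{t+1})=0$. For every integer $1\le L<t$,*

$$|g_t|\le D_t(L)|\Delta_t|+\sum_{j\le L}k_j|\Delta_t-\Delta_{t-j}|+8\alpha B(L).$$

*Proof.* With these gradients, Equation A.3 gives $F_t'(w_{t+1})=F_{t-1}'(w_t)$. Since $F_0'(w_1)=0$, the first claim follows by induction. Summation by parts over the first $L$ lags gives

$$g_t=-D_t(L)\Delta_t-\sum_{j\le L}k_j(\Delta_t-\Delta_{t-j})-k_{L+1}(w_t-w_{t-L})+\sum_{L<j<t}d_j(w_t-w_{t-j}).$$

The last two terms have total magnitude at most $4\alpha k_{L+1}\le8\alpha B(L)$. ∎

## Appendix B. Proof of Theorem 2

PROOF. **(a)** Let $f_c(x)=x\big(1/4+c/(\log_2x)^2\big)$, and suppose that the claim fails for some $c>1/16$. By Theorem 1, for all large $T$,

$$\rho_T\le U_T/T\lesssim e^{-f_c(\ln T)}.$$

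Thus $\tau_T\to\infty$, and $k_{\tau_T}\le2\rho_T\lesssim e^{-f_c(\ln T)}$ for large $T$.

Given a large integer $j$, let $T$ be the first round with $\tau_T>j$. Then $\sum_{j<i\le T}k_i>j-\lambda_2\ge j/2$. Since $\sum_{i>j}1/(i\ln^2i)\le1/\ln j\le1/2$, some $j'\in(j,T]$ satisfies

$$k_{j'}\ge\frac{j}{j'\ln^2j'}. \tag{B.1}$$

On the other hand, $\tau_{T-1}\le j$ and $T-1\ge j'/2$. As $f_c'(x)\to1/4$, we obtain

$$\ln k_j\le\ln k_{\tau_{T-1}}\le-f_c(\ln j')+O(1). \tag{B.2}$$

Iterate the map $j\mapsto j'$ to get $j_0<j_1<\cdots$, and put $x_i=\ln j_i$. Equations B.1 and B.2 give

$$x_{i-1}-x_i-2\ln x_i\le\ln k_{j_i}\le-f_c(x_{i+1})+O(1).$$

Fix $c'\in(1/16,c)$. Since $\ln x=o(x/\ln^2x)$, for all large $i$ we have $x_i-x_{i-1}\ge f_{c'}(x_{i+1})$. In terms of $a_i=x_{i-1}/x_i\in(0,1)$, this says

$$a_{i+1}(1-a_i)\ge\frac14+\frac{c'}{(\log_2x_{i+1})^2}. \tag{B.3}$$

Because $a(1-a)\le1/4$, the sequence $a_i$ is eventually strictly increasing, and its limit must be $1/2$. Consequently $\log_2x_i=(1+o(1))i$.

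The remaining step is a discrete form of Kneser's oscillation criterion, familiar from the theory of chain sequences (see Chihara, 1978, for background). We include the argument. Put $\varepsilon_i=1/2-a_i$, which is eventually positive and tends to zero. Equation B.3 becomes

$$\varepsilon_i-\varepsilon_{i+1}\ge2\varepsilon_i\varepsilon_{i+1}+\frac{2c'+o(1)}{i^2}. \tag{B.4}$$

In particular, $1/\varepsilon_{i+1}-1/\varepsilon_i\ge2$ eventually, so $b=\liminf i\varepsilon_i$ is finite. Sum Equation B.4 from $i$ to infinity, multiply by $i$, and take the lower limit. This gives $b\ge2b^2+2c'$. But $b-2b^2\le1/8<2c'$, a contradiction.

**(b)** Let $K(x)=x^{-1/2-1/(4\nu(x))}$ for $x\ge8$. Then

$$\frac{\mathrm d\ln K}{\mathrm d\ln x}=-\frac12-\frac1{4\nu(x)}+\frac1{4\nu(x)^2\ln2}$$

is negative and tends to $-1/2$. Hence the stated sequence is a profile, and $K$ is regularly varying with index $-1/2$.

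We use Karamata's theorem (Bingham et al., 1987): if a positive, locally bounded function $f$ is regularly varying with index $a>-1$, then $\sum_{j\le t}f(j)\sim tf(t)/(a+1)$. Together with Equation A.1, it gives $\tau_t\asymp tK(t)$ and $B(m)\asymp K(m)$ for large $t$ and $m$. Since $1/m\le K(m)$, we have $\rho_t\asymp K(tK(t))$. The function $K(tK(t))$ is regularly varying with index $-1/4$. Karamata's theorem and Theorem 1 therefore yield

$$\mathcal R_T\asymp T\,K(TK(T)),$$

because $\tau_T=O(\sqrt T)$ is negligible.

Write $\nu=\nu(T)$. Then $TK(T)=T^{1/2-1/(4\nu)}$, and $\nu(TK(T))=\nu-1+O(1/\nu)$. Thus

$$\frac{\ln\mathcal R_T}{\ln T}=1-\Big(\frac12-\frac1{4\nu}\Big)\Big(\frac12+\frac1{4\nu}+\frac1{4\nu^2}\Big)+O(\nu^{-3})=\frac34-\frac1{16\nu^2}+O(\nu^{-3}).\qquad∎$$

## Appendix C. Proof of Theorem 3

PROOF. **(a)** Put $U=U_T$. Since $U\ge1$, we may assume that $T$ is large. We may also assume that $U\le T^{2/3}$, as otherwise the claim follows from Theorem 1.

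Let $\theta=U/T$ and $m=\tau_T$. Then $m\le U$ and $1/m+B(m)=\rho_T\le\theta$. Consequently $\sum_{j\le m}jk_j\le\theta U^2$ and $k_m\le2\theta$. For every integer $x\ge1$, splitting the sum at $m$ gives

$$D_t(x)\le\theta U^2/x+2\theta t .$$

Let $T^{5/6}\le t\le T$. Then $t^2\ge UT$ and $\theta t\ge\theta m\ge1$. For $x=\lceil3\theta t\rceil$, the displayed bound is at most $3\theta t\le x$. Hence $\tau_t\le4\theta t$, and

$$U\ge\sum_{T^{5/6}\le t\le T}\frac1{4\theta t}\gtrsim\frac{T\ln T}{U}.$$

Theorem 1 gives the claim.

**(b)** Write $\lambda=\lambda_p$ and $m=\tau_T$. If $(m-1)(1-\gamma)\le1/2$, then $k_m\ge\lambda/2$. Otherwise $m-1<D_T(m-1)\le k_m/(1-\gamma)$, so $k_m>1/2$. In both cases, $\rho_t\ge\min\{1,\lambda\}/4$ for all $t\le T$. This proves the formula when $\lambda\ge1$.

Let $\lambda<1$. Equation A.1 gives $\tau_t\asymp\max\{1,S_t\}$, $\tau_T\le1+\lambda T$, and $B(\tau_t)\le\lambda$. Since $1/S_t\asymp(1/t+1-\gamma)/\lambda$,

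$$\rho_t\asymp\lambda+\frac1{1+\lambda t}+\min\Big\{1,\frac{1-\gamma}\lambda\Big\}.$$

The formula follows from Theorem 1 and $\sum_{t\le T}(1+\lambda t)^{-1}\asymp\ln(1+\lambda T)/\lambda$.

For the infimum, the lower bound follows from part (a) and $\lambda+(1-\gamma)/\lambda\ge2\sqrt{1-\gamma}$. The upper bound follows by taking $\lambda=\sqrt{(\ln T)/T+1-\gamma}$. ∎

## Appendix D. Proof of Theorem 4

PROOF. Equation 2 implies $1\le r_t\le r_{t-1}+1$ and

$$\lambda_pr_t(w_{t+1}-w_t)=-(g_{1:t}-\gamma_tg_{1:t-1}). \tag{D.1}$$

Let $\epsilon=\sqrt{\kappa\lambda_p}\le1/3$. The adversary plays cycles, each of which starts and ends with gradient sum zero. We first prescribe the gradients and then realize them by examples.

Suppose that $t_0$ rounds have been played. Choose a unit vector $e\perp w_{t_0+1}$. Number the rounds of the new cycle $1,2,\dots$, and index $r_i$ and $\gamma_i$ accordingly. Put

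$$z_i=-\lambda_p\,e^\top w_{t_0+i+1}/\epsilon,\qquad\text{so that } z_0=0.$$

Play the gradient $\epsilon e$ until the first index $L$ with $z_L\ge1$. Then play $-\epsilon e$ for $L$ rounds. The gradient sum after round $i$ is $\epsilon n_ie$, where $n_i=\min\{i,2L-i\}$. Equation D.1 becomes

$$r_i(z_i-z_{i-1})=n_i-\gamma_in_{i-1}.$$

In the first half, $z_i-z_{i-1}\ge1/r_i\ge1/(t_0+i+1)$. Therefore $L\le2(t_0+2)$.

For $p\ge0$, let $u_i=z_i-(n_i-p)/r_i$. Substituting $r_i=\gamma_ir_{i-1}+1$ gives, for $i\ge2$,

$$u_i-u_{i-1}=\frac{n_{i-1}-p}{r_{i-1}r_i}+\frac{(1-\gamma_i)p}{r_i}. \tag{D.2}$$

For $p=0$ we have $u_1=0$, and so

$$1\le z_L=\frac L{r_L}+\sum_{i=1}^{L-1}\frac i{r_ir_{i+1}}.$$

If $r_L>2L$, then $r_i>L$ for all $1\le i\le L$, and the right side is less than 1. Hence $r_L\le2L$, and $r_i\le3L$ for $L\le i\le2L$.

Now let $1\le p<L$. Since $n_p=n_{2L-p}=p$, we have $z_{2L-p}-z_p=u_{2L-p}-u_p$. All the intervening increments in Equation D.2 are nonnegative. Keeping only those in the second half, and using $z_p\ge z_{p-1}$, gives

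$$z_{2L-p}-z_{p-1}\ge\eta_p:=\frac{(L-p)(L-p+1)}{18L^2}.$$

For $p=L$, the same inequality holds with $\eta_L:=1/(2L)$. Thus $0\le\eta_p\le1/2$ and

$$\sum_{p=1}^L\eta_p=\frac{L^2-1}{54L}+\frac1{2L}\ge\frac L{54}.$$

In round $p$, the inner product of the gradient with the played weight is $-\kappa z_{p-1}\in[-\kappa,0]$. In round $2L+1-p$, it is $\kappa z_{2L-p}\ge\kappa(z_{p-1}+\eta_p)\ge0$. Each of these bounds uses only earlier rounds. By induction, Lemma 9 realizes every gradient by an example with $\|x\|\le3\epsilon\le1$.

By the same lemma, the regret of these two rounds against zero is at least

$$\kappa\eta_p-\frac98\kappa^2\big(z_{p-1}^2+(z_{p-1}+\eta_p)^2\big)\ge\kappa\eta_p-4\kappa^2 .$$

The cycle therefore contributes at least $L(\kappa/54-4\kappa^2)\ge\kappa L/108$, which is $\kappa/216$ per round.

Start a new cycle whenever $5t_0+8\le T$. It then finishes by round $T$. Afterwards use $x_t=0$, which contributes no regret. The completed cycles cover at least $(T-8)/5$ rounds, giving the bound. If the rule is deterministic, the whole construction can be simulated in advance. ∎

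**Lemma 9.** *Let $g,w$ be vectors with $\zeta=g^\top w\ge-1/5$. There is an example with $\|x\|\le3\|g\|$ whose logistic loss $l$ satisfies $\nabla l(w)=g$ and*

$$l(w)-l(0)\ge\zeta-\tfrac98\zeta^2 .$$

*If $\zeta\ge0$, the inequality also holds with any $\zeta'\in[0,\zeta]$ on the right side.*

*Proof.* Let $\operatorname{sig}(s)=1/(1+e^{-s})$. The function $\xi\mapsto\xi\operatorname{sig}(\xi\zeta)$ is below 1 at $\xi=1$. It is at least 1 at $\xi=3$, because $e^{3/5}<2$. Choose $\xi\in[1,3]$ at which it equals 1, and take $x=\xi g$ and $y=0$. Then $\nabla l(w)=g$.

With $s=\xi\zeta$, we have $l(w)-l(0)=\Lambda(s):=\ln((1+e^s)/2)$. Since $\Lambda(0)=0$ and $\Lambda''\le1/4$,

$$\Lambda(s)\ge s\operatorname{sig}(s)-s^2/8\ge\zeta-\tfrac98\zeta^2 .$$

The last claim follows because $s\operatorname{sig}(s)=\zeta$, and both $s\operatorname{sig}(s)$ and $\Lambda(s)$ increase for $s\ge0$. ∎

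## Appendix E. Proof of Theorem 5

PROOF. Let $\epsilon=1/16$. Use zero gradients in the first $N$ rounds. Then repeat the following period as often as it fits: $+\epsilon$ for $N$ rounds, $-\epsilon$ for $2N$ rounds, and $+\epsilon$ for $N$ rounds. Finish with zero gradients. The periods occupy $n\ge T-5N$ rounds.

Write $G_t=g_{1:t}$. Then

$$G_T=0,\qquad |G_t|\le\epsilon N,\qquad 0\le\sum_{s\le t}G_s\le\epsilon N^2,\qquad \sum_{t\le T}G_t^2\ge\frac{n\epsilon^2N^2}3 .$$

Since $1\le(1-\gamma)N\le2$,

$$\Big|\sum_{s\le t}(G_s-\gamma G_{s-1})\Big|=\Big|G_t+(1-\gamma)\sum_{s<t}G_s\Big|\le3\epsilon N .$$

The sequence $r_t$ is nondecreasing and at most $1/(1-\gamma)$. Also $r_N\ge\sum_{i=0}^{N-1}(1-i(1-\gamma))\ge N/2$. Equation D.1 and Abel summation therefore give $|w_t|\le6\epsilon$ for all $t$.

Summation by parts, followed by $2G_tG_{t-1}\le G_t^2+G_{t-1}^2$ and the monotonicity of $r_t$, gives

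$$\sum_{t\le T}g_tw_t=\sum_{t\le T}\frac{G_t(G_t-\gamma G_{t-1})}{r_t}\ge(1-\gamma)\sum_{t\le T}\frac{G_t^2}{r_t}\ge(1-\gamma)^2\sum_{t\le T}G_t^2\ge\frac{n\epsilon^2}3 .$$

Since $|g_tw_t|\le6\epsilon^2<1/5$, Lemma 9 realizes these gradients by examples with $|x_t|\le3\epsilon$. The logistic regret against zero is at least

$$n\Big(\frac{\epsilon^2}3-\frac98\cdot36\epsilon^4\Big)\ge\frac{n\epsilon^2}6\ge\frac{T-5N}{1536}.\qquad∎$$
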